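# Accelerated Zeroth-order Optimization with Infinite Variance on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization from function values when the noise has only a moment of order $\alpha\in(1,2]$. We give an accelerated method that, on every convex body in $\mathbb R^d$, uses
$$\widetilde O\Big(d+d\sqrt{L/\varepsilon}+d(M+\sigma)^2/\varepsilon^2+(\Omega\sigma/\varepsilon)^{\frac{\alpha}{\alpha-1}}\Big)$$
values. The smoothness $L$, non-smoothness $M$ and noise level $\sigma$ are measured in the norm of the body. The terms containing $d$ are nevertheless the Euclidean, finite-variance rates, and the last term is what mirror descent pays when it has stochastic gradients. For non-smooth problems on a Euclidean ball, the complexity is $\widetilde\Theta(d\varepsilon^{-2}+\varepsilon^{-\alpha/(\alpha-1)})$. For noiseless unconstrained problems we also determine, up to logarithms, the best constant in the accelerated rate for every norm.

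## 1 Introduction

Let $Q\subset\mathbb R^d$, $d\ge2$, be a known convex body. We study the problem
$$\min_{x\in Q}\ \big\{f(x)=\mathbb E_\xi f(x,\xi)\big\},\tag{1}$$
where each $f(\cdot,\xi)$ is convex. A method draws a sample $\xi$, evaluates $f(\cdot,\xi)$ at points of its choice, and decides when to draw the next sample. One oracle call is one function value. This models a simulator whose random seed can be held fixed. The noise has a finite moment of order $\alpha\in(1,2]$, and we write $p=\alpha/(\alpha-1)\ge2$.

With Euclidean geometry and finite variance, giving up gradients costs a factor $d$. Non-smooth problems take $\sim d\varepsilon^{-2}$ calls [2, 3], and smooth noiseless problems take $\sim d\varepsilon^{-1/2}$ calls [4]. With infinite variance, first-order methods need $\sim\varepsilon^{-p}$ samples [5, 6]. Kornilov et al. [1] combined smoothing, clipping and acceleration to obtain
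$$\sim(\sqrt d/\varepsilon)^{p}\ \text{ calls with two values per sample,}$$
and asked whether the dependence on $d$ is optimal. Their benchmark is the bound
$$\sim d\,\varepsilon^{-p}\ \text{ calls with $d+1$ values per sample}$$
for smooth problems. The factor $d^{p/2}$ also appears in recent non-convex results [7, 8].

Outside Euclidean geometry, acceleration itself is an obstacle. The following is known.

- Gradient methods cannot be accelerated on a high-dimensional cube [11]. Affine-invariant accelerated methods pay a regularity constant of the body [13].
- The conditional gradient method [12] works on every body. With finite differences it takes $\sim d\varepsilon^{-1}$ calls.
- Accelerated gradient-free methods allow non-Euclidean proximal steps but assume Euclidean smoothness [14]. Converting norms gives $\sim d^{3/2}\varepsilon^{-1/2}$ calls on the cube.
- Lower bounds for exact values were proved in [9, 10]. Dorn et al. [9] give one for every norm and leave open the gap to the upper bounds.

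### 1.1 Contributions

We show that neither the shape of $Q$ nor the tails of the noise need to multiply the classical rates.

- **Acceleration on every body.** A smooth convex function can be minimized over any convex body with $\widetilde O(d+d\sqrt{L/\varepsilon})$ values, all taken at feasible points. The method is affine invariant and extends to non-smooth and noisy problems (Theorem 1).
- **Heavy tails are additive in every geometry.** Infinite variance adds only the sample complexity of first-order mirror descent. Under the assumptions of [1] we get $\widetilde O(d\varepsilon^{-2}+\varepsilon^{-p})$, which is below both bounds displayed above. Once $\varepsilon^{2-p}\ge d$, the number of values matches the number of stochastic gradients up to logarithms.
- **Lower bounds.** This last rate is optimal. Reaching it requires the number of values to vary from sample to sample, since every fixed number costs $\gtrsim d\varepsilon^{-p}$ calls (Theorem 3).
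- **The sharp accelerated constant in every norm.** For noiseless unconstrained problems, the best constant in the accelerated rate is the one given by the lower bound of [9], up to a factor $\log^{5/2}d$ (Theorem 4).

All results concern oracle calls. We do not bound the arithmetic cost. Unlike [1], we do not optimize the number of successive iterations or the admissible adversarial noise.

### 1.2 Paper organization

Section 2 gives the assumptions, the local geometry and the gradient estimator. Section 3 states the algorithm and its guarantees, and Section 4 treats optimality. Section 5 explains the argument and the origin of its parts. Complete proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\gamma$ for a standard Gaussian vector. A set $A$ has support function $h_A$ and Gaussian width $w(A)=\mathbb E h_A(\gamma)$. Its gauge and polar are $\|\cdot\|_A$ and $A^\circ$. The Bregman divergence of $\phi$ is $\mathcal B_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$.

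The symbols $c,C,\lesssim$ refer to universal constants. The notation $\widetilde O$ also hides logarithms and constants depending on $\alpha$.

**Assumptions.** Let $\|\cdot\|$ be the norm with unit ball $Q-Q$. Then $Q$ has diameter one, and $\|v\|_*=\max_{x,y\in Q}\langle v,x-y\rangle$.

**Assumption 1 (Convexity and regularity).** The functions $f(\cdot,\xi)$ and $f$ are convex and continuous on $Q$, and $\max f-\min f\le V$. For $x\in\operatorname{int}Q$, $g\in\partial f(x)$ and $y\in Q$,
$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2+M\|y-x\|.$$

This is the model of [15]. It covers smooth problems ($M=0$) and Lipschitz problems ($L=0$). The bound $V$ enters the complexity only through a logarithm.

**Assumption 2 (Bounded $\alpha$-moment).** The function $f(\cdot,\xi)-f$ is $\sigma(\xi)$-Lipschitz, and $\mathbb E\sigma(\xi)^\alpha\le\sigma^\alpha$.

If $Q$ lies in a ball of radius $R$ of another norm, constants $L,M,\sigma$ for that norm become $4LR^2$, $2MR$, $2\sigma R$ here.

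A *prox-function of size $\Omega$* is a continuous convex function $\psi$ on $Q$, differentiable in the interior, with
$$\mathcal B_\psi(y,x)\ge\|y-x\|^p,\qquad \max\psi-\min\psi\le\Omega^p.$$
First-order mirror descent with such a function pays $O((\Omega\sigma/\varepsilon)^p)$ samples for the noise [5, 6]. On the Euclidean unit ball, $\psi=|x|^2/4$ gives $\Omega\le1$. Applying the definition at midpoints of long chords shows that always $\Omega\ge1/2$.

**Local geometry.** We use the universal barrier [16],
$$\Psi(z)=\log\int e^{-h_{Q-z}(v)}dv=\log\big(d!\operatorname{vol}P_z\big),\qquad P_z=(Q-z)^\circ .$$
Let $x^0$ be its minimizer, and put $Q_\kappa=(1-\kappa)Q+\kappa x^0$.

Let $Z_z$ have density proportional to $e^{-h_{Q-z}}$. Then $\nabla\Psi(z)=\mathbb EZ_z$, $\nabla^2\Psi(z)=\operatorname{Cov}Z_z$, and
$$\mathcal B_\Psi(z+u,z)=\Lambda_z(u):=\log\mathbb E e^{\langle u,Z_z-\mathbb EZ_z\rangle}.$$
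*Local coordinates at $z$* are linear coordinates in which $\nabla^2\Psi(z)=I$. Whenever $z$ is specified, Euclidean norms, balls and Gaussian vectors refer to these coordinates. Put $S_z=\operatorname{conv}(P_z\cup-P_z)$.

**Lemma 1.** For every $z\in\operatorname{int}Q$ and $\kappa\in(0,1)$:

1. $|v|\le\|v\|_{S_z}\le h_{Q-z}(v)\le\|v\|_*$ and $\|v\|_{S_z}\le(d+2)|v|$. At $z=x^0$, also $\|v\|_*\le2d(d+2)|v|$.
2. $w(S_z)\lesssim\log^2d$.
3. $\Psi\le\Psi(x^0)+d\log(1/\kappa)$ on $Q_\kappa$.
4. $Q$ has a prox-function with $\Omega^p\le2d$.

Self-concordance gives a quadratic bound for the conjugate $\Lambda_z^*$ only on a ball of constant radius. We need it on a set that is large for the Gaussian measure.

**Lemma 2.** For every $z\in\operatorname{int}Q$ there is a seminorm $\|\cdot\|_{W_z}$ with $\mathbb E\|\gamma\|_{W_z}\lesssim\log d$ such that
$$\|v\|_{W_z}\le1\quad\Longrightarrow\quad\Lambda_z^*(v)\lesssim|v|^2\log^2d .$$
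Moreover, $\|v\|_{W_z}\lesssim|v|\log d$ for all $v$.

**Gradient estimation.** Define
$$N_0=d\Big(1+\sqrt{\frac L\varepsilon}+\frac{(M+\sigma)^2}{\varepsilon^2}\Big)+\Big(\frac{\Omega\sigma}{\varepsilon}\Big)^p.\tag{2}$$
In the algorithms and their analysis we scale $f$ so that $\varepsilon=1$. Set $\kappa=(C_0(N_0+V))^{-10}$ with $C_0$ large, and $\ell=\log(1/\kappa)$. The oracle may return $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$, where $|\delta|\le\kappa^8$.

The procedure $\mathsf{Probe}(s,z,\tau)$, for $s\in Q$ and $\tau\in[\kappa,1]$, works in local coordinates at $z$. It independently draws a sample $\xi$, two vectors $v,v'$ uniform in $\kappa B_2$, and standard Gaussian vectors $a_1,\dots,a_d$. Let $e_1,\dots,e_d$ be the Gram–Schmidt basis of the $a_i$. The procedure defines
$$x=(1-\tau)s+\tau(z+v),\qquad \tilde g=v'+\sum_{i=1}^d\frac{f_\delta(x+\tau\kappa^4e_i,\xi)-f_\delta(x,\xi)}{\tau\kappa^4}\,e_i .$$
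All these points are feasible, because $z+B_2\subset Q$ by Lemma 1. Values are requested only when needed. The first $n$ products $\langle a_i,\tilde g\rangle$ cost $n+1$ calls.

**Lemma 3.** Replacing $\tilde g$ by $\nabla f(x,\xi)+v'$ changes the joint law of $(\xi,v,a_1,\dots,a_d,\tilde g)$ by at most $\kappa$ in total variation.

We next estimate an unknown vector $b$ from the products $\langle a_i,b\rangle$. Let $n_j=2^j\lceil C\ell\rceil$ with $C$ large, and let $J$ be the first index with $2n_J\ge d$. Level $J$ reads all $d$ products and returns $(b_J,\rho_J)=(b,0)$. A level $j<J$, with $n=n_j$, reads $2n$ products and proceeds as follows.

1. Find $u$ minimizing $\|u\|_{S_z}$ subject to $\langle a_i,u\rangle=\langle a_i,b\rangle$ for $i\le n$. Write $r=b-u$.
2. Compute $\tilde r=\frac1n\sum_{i=n+1}^{2n}\langle a_i,r\rangle a_i$ and $\rho_j=\frac1n\big(\sum_{i=n+1}^{2n}\langle a_i,r\rangle^2\big)^{1/2}$.
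3. Find $r'$ minimizing $\|r'-\tilde r\|_{W_z}$ over $|r'|\le2\sqrt n\rho_j$. Put $b_j=u+r'$.

> **Algorithm 1.** $\mathsf{Estimate}(b,z,\lambda)$
>
> Draw $U$ uniformly from $(0,1)$. For $j=0,1,\dots,J$:
>
> 1. Compute $(b_j,\rho_j)$. If $j\ge1$ and $\rho_j>\rho_{j-1}$, replace this pair by $(b_{j-1},\rho_{j-1})$.
> 2. Put $\pi_j=\min\{1,\rho_j/\lambda\}$.
> 3. If $U\ge\pi_j$, return $\hat b=b_0+\sum_{i<j}(b_{i+1}-b_i)/\pi_i$.

The parameter $\lambda$ replaces the clipping level. A vector much larger than $\lambda$ is measured more accurately.

**Lemma 4.** Fix $b,z,\lambda$. With probability at least $1-\kappa$ over $a_1,\dots,a_d$, we have $\|\hat b-b\|_{W_z}\lesssim\ell^3\lambda$ for every $U$, and
$$\mathbb E_U\hat b=b,\qquad \mathbb E_U|\hat b-b|^2\lesssim\ell^4\lambda\|b\|_{S_z},\qquad \mathbb E_U[\text{products read}]\lesssim\ell^3\Big(1+\frac{\|b\|_{S_z}}\lambda\Big).$$

Both the variance and the cost grow only linearly in $\|b\|_{S_z}$. They therefore use only the first moment of the noise.

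## 3 Main Results

### 3.1 Convex case

With $\varepsilon=1$ and a small universal constant $c_0$, set
$$K=\big\lceil1+\sqrt L+(M+\sigma)^2\big\rceil,\qquad m=\Big\lceil d\ell^7+\frac{(\Omega\sigma)^p}K\Big\rceil,\qquad\lambda=K^{3/2},$$
$$\eta=\frac{c_0}{\ell^6K^2},\qquad\theta=K\sigma^p,\qquad\mathcal R=\frac\Psi\eta+\theta\psi .$$

> **Algorithm 2.** $\mathsf{ZO\text{-}Barrier}$
>
> Set $y^0=x^0$ and $G=0$. For $k=1,\dots,K$:
>
> 1. Set $(s^k,g^k)=\mathsf{Probe}(y^{k-1},x^0,\kappa)$, and read $g^k$ in full.
> 2. Repeat $m$ times:
>    - $z=\arg\min_{y\in Q_\kappa}\{\langle G+kg^k,y\rangle+\mathcal R(y)\}$;
>    - $(x,\tilde g)=\mathsf{Probe}(s^k,z,\frac2{k+1})$;
>    - $\hat b=\mathsf{Estimate}(k(\tilde g-g^k),z,\lambda)$, with the vectors $a_i$ of this probe;
>    - $G\leftarrow G+kg^k+\hat b$.
> 3. Let $y^k$ be the average of these $m$ points $x$.
>
> Return $y^K$.

**Theorem 1.** Let Assumptions 1 and 2 hold on an arbitrary convex body $Q$ with a prox-function of size $\Omega$. Let $\beta\in(0,1/2)$, and let $N_0$ be as in (2). Independent runs of Algorithm 2, followed by a comparison of their outputs, give a point $\hat x\in Q$ with $f(\hat x)-\min f\le\varepsilon$ with probability at least $1-\beta$. The number of oracle calls is at most
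$$C_\alpha\,N_0\,\log^{10}(N_0+V/\varepsilon)\,\log^2(1/\beta).$$
All queries are feasible. Each sample is evaluated at most $d+1$ times and is never revisited. The guarantee persists under adversarial noise $|\delta|\le c_\alpha\varepsilon(N_0+V/\varepsilon)^{-80}$.

**Remark 1 (The problem of [1]).** Suppose $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz in the Euclidean norm and $\mathbb EM_2(\xi)^\alpha\le M_2^\alpha$. Take for $Q$ a ball of radius $R$ containing a solution. Then $L=0$, $M=\sigma=4M_2R$ and $\Omega\le1$, so the bound is
$$\widetilde O\Big(d\Big(\frac{M_2R}\varepsilon\Big)^2+\Big(\frac{M_2R}\varepsilon\Big)^{\frac\alpha{\alpha-1}}\Big).$$

**Remark 2 (Hölder gradients).** Suppose $\sigma=0$ and $\nabla f$ is $\nu$-Hölder with constant $H\ge\varepsilon$. Assumption 1 holds with $L=2Ht^{\nu-1}$ and $M=Ht^\nu$ for any $t>0$. Choosing $t=(\varepsilon/H)^{3/(1+3\nu)}$ gives $\widetilde O(d(H/\varepsilon)^{2/(1+3\nu)})$ calls on every body.

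### 3.2 Strongly convex case

Let $\|\cdot\|_X$ be any norm whose unit ball has a prox-function of size $\Omega$. Let $x^*$ minimize $f$ on $\mathbb R^d$, and suppose $\|\hat x^0-x^*\|_X\le R$. Put $R_t=2^{-t}R$. We obtain $\hat x^{t+1}$ by applying Theorem 1, with accuracy $\mu R_t^2/8$, on the ball of radius $R_t$ around $\hat x^t$.

**Theorem 2.** Suppose that on the ball of radius $3R$ around $x^*$, Assumptions 1 and 2 hold for the norm $\|\cdot\|_X$, and $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|_X^2$. For $\varepsilon\le\mu R^2/8$, the restarted method finds an $\varepsilon$-solution with probability at least $1-\beta$. Its number of calls is
$$\widetilde O\Big(d+d\sqrt{\frac L\mu}+\frac{d(M+\sigma)^2}{\mu\varepsilon}+\Big(\frac{\Omega^2\sigma^2}{\mu\varepsilon}\Big)^{\frac{\alpha}{2(\alpha-1)}}\Big).$$

## 4 Dependence on Dimension and Geometry

### 4.1 Stochastic setting

The following bounds allow exact values and returns to earlier samples.

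**Theorem 3.** Let $d$ exceed a universal constant. Suppose a randomized method makes at most $N$ calls and finds an $\varepsilon$-solution with probability at least $2/3$ on every problem with $L=0$ and $M=V=2\sigma$.

1. For every $Q$ and $\varepsilon\le c\sigma/\log^3d$, we have $N\gtrsim d\sigma^2/(\varepsilon^2\log^6d)$. On a Euclidean ball both logarithms can be removed.
2. If $[-1,1]^k$ is an affine image of $Q$ and $\varepsilon\le\sigma/16$, then $N\ge\frac k6(\sigma/(16\varepsilon))^p$.
3. On a Euclidean ball with $\varepsilon\le c\sigma$, a method that evaluates each sample at most $k$ times needs $\gtrsim\frac dk(c\sigma/\varepsilon)^p$ samples.

Part 2 applies with $k=1$ to every body and with $k=d$ to the cube. So the last term of (2) is sharp both on the ball and on the cube, where $\Omega^p\le2d$. Parts 1 and 2 show that the rate of Remark 1 is optimal on a ball. Part 3 shows that neither the two-point oracle nor a fully read $(d+1)$-point oracle can give that rate for $\alpha<2$.

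The deterministic terms of (2) are optimal on the ball, up to logarithms, as long as they do not exceed $d^2$ [9, 10].

### 4.2 Smooth setting

Some geometries allow a factor smaller than $d$ in the accelerated term. We determine the right factor in the model of [9].

Let $\|\cdot\|_X$ be any norm and $Q$ any origin-symmetric convex body. Let $\mathcal F$ consist of the convex functions on $\mathbb R^d$ that are $L$-smooth for $\|\cdot\|_X$ and have a global minimizer in $Q$. Values are exact, and queries and outputs are unrestricted. Let $N(\varepsilon)$ be the least number of calls that gives an $\varepsilon$-solution with probability $2/3$ for every $f\in\mathcal F$.

Let $r_k$ be the largest radius of a Euclidean ball contained in $TQ$, over all linear contractions $T:(\mathbb R^d,\|\cdot\|_X)\to\ell_2^k$. Theorem 3.1 of [9] states that, for $\varepsilon\le Lr_k^2/32$,
$$N(\varepsilon)\ge\max\Big\{\frac{5k}{16},\ \frac k{4096}\min\Big\{k,\ r_k\sqrt{L/\varepsilon}\Big\}\Big\}.\tag{3}$$

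**Theorem 4.** Put $\Gamma=\max_{k\le d}kr_k$. For every norm and every symmetric convex body $Q$,
$$c\,\Gamma\ \le\ \sup_{\varepsilon>0}N(\varepsilon)\sqrt{\varepsilon/L}\ \le\ C\,\Gamma\log^{5/2}d .$$
The upper bound is attained by a two-point method.

If $Q$ is the ball of radius $R$ of $\|\cdot\|_X$, then $\Gamma\le dR$, with equality in the Euclidean case. For the $\ell_1$ norm, $\Gamma=\widetilde\Theta(\sqrt dR)$.

## 5 Details of the proof

Theorem 1 rests on three steps.

*Gradients are compressible in local coordinates.* The polar body $P_z$ has polylogarithmic Gaussian width there. So $n$ measurements recover a gradient up to error $\widetilde O(n^{-1/2})$, and a randomly truncated telescoping sum removes the bias. Sampling in the metric of a barrier comes from [22], compressed sensing of sparse gradients from [23], and random truncation from [24]. Finite differences at a randomly shifted point were used in [2, 25].

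*The barrier absorbs the rare long steps.* Random truncation produces steps far outside the region controlled by self-concordance. The reconstruction keeps these steps small in $\|\cdot\|_{W_z}$, and Lemma 2 shows that this suffices. That lemma is a Sudakov-type argument for log-concave vectors, in the spirit of [32], and relies on the comparison theorem of Bizeul and Klartag [17].

*Two regularizers share the work.* The barrier, whose range is $\widetilde O(d)$, pays for the estimation error. The prox-function pays for the heavy-tailed noise. This is why the costs add. For acceleration we estimate only the difference from a snapshot gradient, as in [26], and use the snapshot as an optimistic prediction, as in [27]. The usual co-coercivity inequality can fail for a function defined only on $Q$. A one-sided version, inequality (6) below, remains true and controls the gauge that the estimator needs.

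The method of Theorem 4 is a linear coupling [29] with a Gaussian-smoothed support function [28]. It uses only the trace of the Hessian, an idea found in [30, 31]. Its optimality follows by choosing the coordinates extremally and applying Pisier's inequality to the optimality condition.

## 6 Conclusion and future directions

Function values allow the accelerated Euclidean rate on every convex body, and infinite variance adds only a first-order term. Several questions remain. We do not know whether the best prox-function gives the exact heavy-tailed term on every body, or whether the constant $\Gamma$ can be reached with constraints and noise. It would also be useful to have an efficient, batched version of Algorithm 2 with a realistic tolerance to adversarial noise.

## Appendix A. Local geometry

We use the following known results. "Isotropic" means mean zero and identity covariance.

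- **(F1)** A real isotropic log-concave variable $Y$ satisfies $\mathbb P(|Y|>t)\le e^{1-t}$ [19].
- **(F2)** If $Z$ is isotropic and log-concave in $\mathbb R^d$, then $\mathbb EN(\gamma)\lesssim\log d\cdot\mathbb EN(Z)$ for every finite, nonnegative, convex, positively homogeneous $N$ [17, Theorem 1.5 and Corollary 1.6].
- **(F3)** If the uniform measure on a convex body $P\subset\mathbb R^d$ is isotropic, then $w(P)\lesssim d\log^2d$ ([18]; see [17, Corollary 1.7]).
- **(F4)** Sudakov's inequality: a finite $\rho$-separated set $T$ has $w(T)\gtrsim\rho\sqrt{\log|T|}$ [20].
- **(F5)** The low $M^*$ estimate: let $S$ be a symmetric convex body and $a_1,\dots,a_n$ independent standard Gaussian vectors. With probability at least $1-2e^{-cn}$, every $v\in S$ orthogonal to all $a_i$ has $|v|\lesssim w(S)/\sqrt n$ [20, Section 9.4].
- **(F6)** Pisier's inequality: let $Q\subset\mathbb R^d$ be a symmetric convex body, $X(\gamma)\in Q$, and $A=\mathbb E[X(\gamma)\gamma^\top]$. Then $\mathbb E\|A\gamma\|_Q\lesssim\log d$ [21, Chapter 2].

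*Proof of Lemma 1.* By (F1), $\Lambda_z(u)<\infty$ for $|u|<1$. The integral defining $\Psi$ diverges outside $\operatorname{int}Q$, so $z+B_2\subset Q$. Hence $P_z\subset S_z\subset B_2$, which gives the first chain of inequalities.

Since $e^{-h_{Q-z}(v)}=\int_0^\infty e^{-t}\mathbf 1\{v\in tP_z\}dt$, we can write $Z_z=tY$. Here $Y$ is uniform on $P_z$, and $t$ is an independent Gamma variable with $\mathbb Et^2=(d+1)(d+2)$. For a unit vector $e$,
$$1\le\mathbb E\langle Z_z,e\rangle^2\le(d+2)^2h_{S_z}(e)^2,$$
so $B_2\subset(d+2)S_z$. At $z=x^0$ we have $\mathbb EY=0$, and a body with centroid zero satisfies $-P_z\subset dP_z$. Therefore $\|v\|_*=h_{Q-z}(v)+h_{Q-z}(-v)\le2d\|v\|_{S_z}$. This proves part 1.

Conditioning on $t$ gives $I=\operatorname{Cov}Z_z\succeq d^2\operatorname{Cov}Y$. So a translate of $P_z$ is the image of an isotropic body under a linear map of norm at most $1/d$. Contractions do not increase Gaussian width. By (F3), $w(S_z)\le2w(P_z)\lesssim\log^2d$.

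If $z\in Q_\kappa$, then $Q-z\supset\kappa(Q-x^0)$. Thus $P_z\subset\kappa^{-1}P_{x^0}$, which proves part 3.

Finally, $z+B_2\subset Q$ implies $\langle u,\nabla^2\Psi(z)u\rangle\ge4\|u\|^2$. The function $\psi(x)=2\Psi((x+x^0)/2)$ therefore has $\mathcal B_\psi(y,x)\ge\|y-x\|^2\ge\|y-x\|^p$. By part 3 its oscillation is at most $2d\log2$. ∎

*Proof of Lemma 2.* Write $Z=Z_z-\mathbb EZ_z$ and $\Lambda=\Lambda_z\ge0$. By (F1), $\mathbb E|\langle Z,e\rangle|^3\le17$ for unit $e$. The inequality $e^y\ge1+y+y^2/2+y^3/6$ then gives $\Lambda(u)\ge|u|^2/5$ for $|u|\le1/12$. By convexity,
$$\Lambda(u)\ge\min\{|u|^2/5,\ |u|/60\}.\tag{4}$$
In particular, $\Lambda^*(v)\le\frac54|v|^2$ when $|v|\le1/60$.

For each integer $q\ge1$, let $T_q\ni0$ be a maximal $C_1\sqrt q\log d$-separated subset of $\{\Lambda\le q\}$. We claim that $|T_q|\le e^q$ if $C_1$ is large. Otherwise, choose $T\subset T_q$ containing zero with $|T|=\lceil e^q\rceil$. Then
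$$\mathbb Eh_T(Z)\le\log\sum_{u\in T}e^{\Lambda(u)}\le3q .$$
So (F2) gives $w(T)\lesssim q\log d$, while (F4) gives $w(T)\gtrsim C_1q\log d$. This is a contradiction for large $C_1$.

Put $N(v)=\sup_qh_{T_q}(v)/q$, which is finite by (4). For $t\ge1$,
$$\mathbb P(N(Z)>2+t)\le\sum_{q\ge1}e^{q}e^{q}e^{-q(2+t)}\le2e^{-t}.$$
Hence $\mathbb EN(Z)\le4$. Define $\|v\|_{W_z}=2N(v)+2N(-v)$. By (F2), $\mathbb E\|\gamma\|_{W_z}\lesssim\log d$. Jensen's inequality gives $\|e\|_{W_z}\le\sqrt{\pi/2}\,\mathbb E\|\gamma\|_{W_z}$ for unit $e$, which is the last assertion of the lemma.

Now let $\|v\|_{W_z}\le1$ and $|v|>1/60$, and take $q=\lceil(2C_1|v|\log d)^2\rceil$. If $\Lambda(u)\le q$, maximality of $T_q$ gives
$$\langle u,v\rangle\le h_{T_q}(v)+C_1\sqrt q\,|v|\log d\le q .$$
If $q<\Lambda(u)<\infty$, apply this to $qu/\Lambda(u)$, which lies in $\{\Lambda\le q\}$ by convexity. The result is $\langle u,v\rangle\le\Lambda(u)$. Thus $\Lambda^*(v)\le q\lesssim|v|^2\log^2d$. ∎

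## Appendix B. Gradient estimation

*Proof of Lemma 3.* Shifting the uniform law on $\kappa B_2$ by a vector $u$ changes it by at most $d|u|/\kappa$ in total variation. Also, $f$ and $f(\cdot,\xi)$ are almost surely differentiable at $x$.

By Assumption 1, every tangent plane of $f$ at an interior point lies below $f$ and within $L/2+M$ of it on $Q$. So any two interior subgradients differ by at most $L+2M$ in $\|\cdot\|_*$. By Lemma 1, all gradients of $f(\cdot,\xi)$ then lie within Euclidean distance $\sigma(\xi)+L+2M$ of one fixed vector.

Let $\epsilon_i$ be the error of the $i$th difference quotient when $\delta=0$. Convexity gives
$$0\le\epsilon_i\le\langle\nabla f(x+\tau\kappa^4e_i,\xi)-\nabla f(x,\xi),e_i\rangle .$$
The two arguments differ by a shift of $v$ of length $\kappa^4$. Averaging first over $v$ yields $\mathbb E\epsilon_i\le2(\sigma+L+2M)d\kappa^3$. The noise $\delta$ adds at most $2\kappa^8/(\tau\kappa^4)\le2\kappa^3$ to each quotient.

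Given $(\xi,v,a_1,\dots,a_d)$, the two versions of $\tilde g$ are shifts of $v'$ that differ by the error vector. The total variation distance is therefore at most
$$\frac d\kappa\cdot d\,\big(2(\sigma+L+2M)d+2\big)\kappa^3\le\kappa. \qquad∎$$

*Proof of Lemma 4.* We drop the subscript $z$. Fix a level $j<J$ and put $n=n_j$. The residual $r$ is orthogonal to $a_1,\dots,a_n$, and $\|r\|_S\le2\|b\|_S$. By (F5) and Lemma 1, $|r|\lesssim\ell^2\|b\|_S/\sqrt n$ with probability at least $1-\kappa^2$.

Condition on $a_1,\dots,a_n$. If $r=0$, then $(b_j,\rho_j)=(b,0)$. Otherwise put $\chi=\frac1n\sum_{i=n+1}^{2n}\langle a_i,r/|r|\rangle^2$. Then
$$\sqrt n\rho_j=\sqrt\chi\,|r|,\qquad\tilde r-r=(\chi-1)r+\rho_j\gamma^\perp,$$
where $\gamma^\perp$ is standard Gaussian in $r^\perp$.

Apply chi-square concentration, Gaussian concentration and Lemma 2. With probability at least $1-\kappa^2$, we get $|\chi-1|\le C\sqrt{\ell/n}\le1/2$ and $\|\gamma^\perp\|_W\lesssim\ell^{3/2}$. On this event, $r$ is feasible in the problem defining $r'$, and $\|\tilde r-r\|_W\lesssim\ell^{3/2}\rho_j$. It follows that
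$$|b-b_j|\le4\sqrt{n_j}\rho_j,\qquad\|b-b_j\|_W\lesssim\ell^2\rho_j,\qquad n_j\rho_j\lesssim\ell^2\|b\|_S.\tag{5}$$
Since $J\lesssim\log d$, these hold at all levels with probability at least $1-\kappa$. They are trivial at level $J$, and the replacement step of Algorithm 1 preserves them.

The $\pi_j$ are nonincreasing, so level $j+1$ is reached exactly when $U<\pi_j$. If $\pi_j=0$, then $b_j=b_{j+1}=b$ by (5). Therefore
$$\hat b-b=\sum_{j:\,0<\pi_j<1}\Big(\frac{\mathbf 1\{U<\pi_j\}}{\pi_j}-1\Big)(b_{j+1}-b_j).$$
Each term has mean zero and has $\pi_j=\rho_j/\lambda$. By (5), its $W$-seminorm is $\lesssim\ell^2\lambda$, and its second moment is $\lesssim n_j\rho_j^2/\pi_j\lesssim\ell^2\lambda\|b\|_S$. The triangle inequality over $J\lesssim\ell$ terms gives both error bounds.

The expected number of products is at most $2n_0+\sum_{j<J}4n_j\pi_j\lesssim\ell+\ell^3\|b\|_S/\lambda$. ∎

## Appendix C. Missing proofs for ZO-Barrier

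### C.1 Convex functions

*Proof of Theorem 1.* We show that, with $\varepsilon=1$, the error is at most a universal constant. Dividing the target accuracy by this constant then proves the theorem.

**Step 1: an ideal run.** In every probe, replace $\tilde g$ by $\nabla f(x,\xi)+v'$. The input $b$ of Algorithm 1 is then independent of the current vectors $a_i$. Whenever the event of Lemma 4 fails, set $\hat b=b$ at no cost. By Lemmas 3 and 4, the real and ideal runs can be coupled to agree with probability at least $1-2\kappa K(m+1)\ge0.95$.

We analyze the ideal run. Since $z$ stays in the compact set $Q_\kappa\subset\operatorname{int}Q$, the local norms are uniformly equivalent and the expectations below exist.

At an inner step of stage $k$, write $b=b'+b''+b'''$ as follows.

- $b'=k(\nabla f(x)-\nabla f(s^k))$.
- $b''$ is $k$ times the difference of the gradient noises of the current probe and the snapshot probe. Thus $\mathbb E\|b''\|_*^\alpha\le(2K\sigma)^\alpha$.
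- $b'''$ is $k$ times the difference of their vectors $v'$. Lemma 1 gives $\|b'''\|_{S_z}\le K\kappa(d+2)(2d+1)\le1$.

Put $A_k=k(k+1)/2$, $\tau=2/(k+1)$, $D=\mathcal B_f(s^k,x)$ and $h=h_{Q-z}(b')$. For a quantity $\phi$ defined at each inner step, let $[\![\phi]\!]=\frac1m\sum\mathbb E\phi$, where the sum is over all $Km$ steps. Let $\mathcal D=[\![A_{k-1}D]\!]$.

**Step 2: one-sided co-coercivity.** Take $u\in Q$ and $t\in(0,1]$. Bound $f(s^k+t(u-s^k))$ from below by the tangent plane at $x$, and from above by Assumption 1 at $s^k$. This gives
$$\langle\nabla f(x)-\nabla f(s^k),u-s^k\rangle\le D/t+Lt/2+M .$$
If $0<2D\le L$, take $t=\sqrt{2D/L}$. If $2D>L$, take $t=1$ and use $D\le L/2+M$. If $D=0$, let $t\to0$. In each case the left side is at most $\sqrt{2LD}+2M$.

Since $z+v-s^k=(x-s^k)/\tau$, monotonicity of the gradient gives $\langle b',z+v-s^k\rangle\ge0$. Hence $h_{Q-z-v}(b')\le k(\sqrt{2LD}+2M)$. Also $h\le h_{Q-z-v}(b')+\kappa|b'|$ and $|b'|\le h$. We conclude that
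$$h\le2k\big(\sqrt{2LD}+2M\big).\tag{6}$$

Recall that $L\le K^2$ and $M+\sigma\le\sqrt K$. Since $D\le L\tau^2/2+M\tau$, inequality (6) gives $h\le4L+6KM\le10K^2$ at every step. For $k\ge2$ we have $k^2\le4A_{k-1}$, so (6) also gives $h^2\le64K^2A_{k-1}D+32K^3$. Summing, and using Cauchy–Schwarz for the second bound,
$$[\![h^2]\!]\le64K^2\mathcal D+132K^4,\qquad[\![\,\|b\|_{S_z}]\!]\le\sqrt{K[\![h^2]\!]}+3K^{5/2}.\tag{7}$$

**Step 3: regret.** Let $F=\langle G,\cdot\rangle+\mathcal R$ before an inner step, and let $F^+$ be the same function after it. Optimality of $z$ gives
$$\min_{Q_\kappa}F^+\ge\min_{Q_\kappa}F+\langle kg^k+\hat b,z\rangle-E,\qquad E=\sup_{y\in Q_\kappa}\big\{\langle\hat b,z-y\rangle-\mathcal B_{\mathcal R}(y,z)\big\}.$$

Let $x^*$ solve (1), and put $u=(1-\kappa)x^*+\kappa x^0$. Given the past, $z$ is fixed, and $kg^k+\hat b$ has the same mean as $k\nabla f(x)$. Summing over all steps and using Lemma 1,
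$$[\![\,k\langle\nabla f(x),z-u\rangle]\!]\le\frac{d\ell/\eta+\theta\Omega^p}m+[\![E]\!]\le(c_0^{-1}+1)K^2+[\![E]\!].\tag{8}$$

Put $\zeta=\hat b-b$. We charge $b''$ to $\psi$ and the rest of $\hat b$ to $\Psi$. Since $\sup_{t\ge0}(at-\theta t^p)\le a^\alpha\theta^{1-\alpha}$,
$$E\le\eta^{-1}\Lambda_z^*\big(-\eta(b'+b'''+\zeta)\big)+\theta^{1-\alpha}\|b''\|_*^\alpha .$$
The second term is absent if $\sigma=0$. Otherwise it contributes at most $K\theta^{1-\alpha}(2K\sigma)^\alpha\le4K^2$ to $[\![E]\!]$.

By Lemmas 2 and 4,
$$\eta\|b'+b'''+\zeta\|_{W_z}\lesssim\eta(\ell K^2+\ell^3\lambda)\lesssim c_0 .$$
For small $c_0$, Lemma 2 therefore bounds the first term by $C\eta\ell^2(h^2+1+|\zeta|^2)$. Lemma 4 and (7) now give
$$[\![E]\!]\le C\eta\ell^6\Big([\![h^2]\!]+K+\lambda[\![\,\|b\|_{S_z}]\!]\Big)+4K^2\le C'c_0(\mathcal D+K^2)+4K^2\le\frac{\mathcal D}2+5K^2.\tag{9}$$

**Step 4: acceleration.** We have $A_kx=A_{k-1}s^k+k(z+v)$. Convexity and the definition of $D$ give
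$$A_kf(x)-A_{k-1}f(s^k)-kf(u)\le k\langle\nabla f(x),z+v-u\rangle-A_{k-1}D.\tag{10}$$
Since $v$ is centered given the past, $\mathbb E\,k\langle\nabla f(x),v\rangle=\mathbb E\langle b',v\rangle\le10\kappa K^2$. Convexity also gives $f(s^k)\le f(y^{k-1})+\kappa V$ and $f(u)\le f(x^*)+\kappa V$.

Average (10) over each stage, apply Jensen's inequality, and sum over $k$. The terms containing $\kappa$ total at most one. By (8) and (9),
$$A_K\,\mathbb E[f(y^K)-f(x^*)]+\frac{\mathcal D}2\lesssim K^2 .$$
So the expected error is at most a universal constant, and $\mathcal D\lesssim K^2$.

**Step 5: cost and confidence.** Now (7) gives $[\![\,\|b\|_{S_z}]\!]\lesssim K^{5/2}=K\lambda$. By Lemma 4, the expected number of calls is
$$\lesssim K(d+1)+\ell^3Km\lesssim\ell^{10}N_0 .$$
Abort a run that exceeds ten times this bound, and let it return $x^0$. By Markov's inequality and the coupling, a real run has error $O(1)$ with probability at least $3/4$.

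Make $O(\log(1/\beta))$ independent runs, with outputs $y_1,y_2,\dots$. With probability at least $1-\beta/2$, one of them has error $O(1)$.

To compare them, estimate $f(y_j)-f(y_1)$ by averaging $B=1+\lceil8^{1/(\alpha-1)}\sigma^p\rceil$ two-point differences. By [33], the stochastic error has $\alpha$-th moment at most $2\sigma^\alpha/B^{\alpha-1}\le1/4$. Take the median of $O(\log(1/\beta))$ such averages. With probability at least $1-\beta/2$, all estimates are then accurate to $1+2\kappa^8$. The output with the smallest estimate has error $O(1)$. Since $\Omega\ge1/2$, the comparison costs at most $C_\alpha N_0\log^2(1/\beta)$ calls. ∎

### C.2 Strongly convex functions

*Proof of Theorem 2.* The radii sum to at most $2R$, so all the balls lie within distance $3R$ of $x^*$.

Suppose $\|\hat x^t-x^*\|_X\le R_t$. On the current ball, Theorem 1 applies with constants $4LR_t^2$, $2MR_t$, $2\sigma R_t$ and $V=2LR_t^2+2MR_t$. If it succeeds, the growth condition gives $\|\hat x^{t+1}-x^*\|_X\le R_t/2$. This restart costs
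$$\widetilde O\Big(d+d\sqrt{L/\mu}+\frac{d(M+\sigma)^2}{\mu^2R_t^2}+\Big(\frac{\Omega\sigma}{\mu R_t}\Big)^p\Big).$$
Stop after the first restart with $\mu R_t^2/8\le\varepsilon$. Every restart has $R_t^2\ge2\varepsilon/\mu$. Divide $\beta$ among the logarithmically many restarts and sum their costs. ∎

## Appendix D. Lower bounds

*Proof of Theorem 3.* We normalize $\sigma=1$.

**Part 1.** Use local coordinates at $x^0$, with $x^0$ as the origin. Then $Z_{x^0}$ is isotropic and $\mathbb Eh_Q(Z_{x^0})=d$. By (F2), equivalence of Gaussian moments and Lemma 1,
$$s:=(\mathbb E\|\gamma\|_*^2)^{-1/2}\gtrsim\frac1{d\log d},\qquad\mathbb E\|\gamma\|_Q=w(P_{x^0})\le\omega:=C\log^2d .$$
For the ball, take instead $Q=\sqrt dB_2$, $s=1/(2d)$ and $\omega=1$.

Put $r=\sqrt d/\omega$, $Q'=Q\cap rB_2$ and $\rho=160\varepsilon\omega/d$. The condition on $\varepsilon$ ensures $\rho\le s/10$. Draw $\vartheta\sim\mathcal N(0,\rho^2I)$, and let
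$$f(x,\xi)=-\langle\vartheta+s\xi,x\rangle+\min_{y\in Q'}\|x-y\|,\qquad\xi\sim\mathcal N(0,I).$$
On the ball $Q'=Q$, so these functions are linear.

With probability at least $0.9$,
$$\|\vartheta\|_*\le1,\qquad\|\vartheta\|_Q\le20\rho\omega,\qquad\rho\sqrt d/2\le|\vartheta|\le2\rho\sqrt d .$$
On this event the problem belongs to the class. Moreover $\vartheta/(20\rho\omega)\in Q'$, so $\min f\le-2\varepsilon$. Let $x'\in Q'$ be nearest to the output $\hat x$ in $\|\cdot\|$. Success implies $\langle\vartheta,x'\rangle\ge-f(\hat x)\ge\varepsilon$. Hence
$$\mathbb E\langle\vartheta,x'\rangle^2\ge0.6\,\varepsilon^2\gtrsim\rho^2r^2d.\tag{11}$$

Orthogonalize each query against the earlier queries to the same sample. A call then reveals at most one new number $\langle\vartheta,e\rangle+s\langle\xi,e\rangle$, where the unit vector $e$ is determined by the past. Given $\vartheta$ and the past, $\langle\xi,e\rangle$ is standard normal.

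Let $N'\le N$ count these informative calls. The posterior of $\vartheta$ is Gaussian, with some mean $\bar\vartheta$ and covariance
$$\Big(\rho^{-2}I+s^{-2}\sum ee^\top\Big)^{-1}\succeq\rho^2I-\rho^4s^{-2}\sum ee^\top .$$
Taking traces gives $\mathbb E|\bar\vartheta|^2\le\rho^4s^{-2}\mathbb EN'$. The covariance is also at most $\rho^2I$, so
$$\mathbb E\langle\vartheta,x'\rangle^2\le r^2\rho^2\big(1+\rho^2s^{-2}\mathbb EN'\big).$$
Together with (11), this gives $\mathbb EN'\gtrsim ds^2/\rho^2$ for large $d$. Substituting $s$ and $\rho$ proves part 1.

**Part 2.** Let $(l_1,\dots,l_k)$ map $Q$ affinely onto $[-1,1]^k$. Draw uniform signs $v_1,\dots,v_k$, and put $q=(16\varepsilon)^p$. A sample consists of a uniform index $i$ and an independent Bernoulli variable $\chi$ with mean $q$. Set
$$f(x,\xi)=-\tfrac14\chi q^{-1/\alpha}v_il_i(x).$$
Since $\|\nabla l_i\|_*=2$, Assumption 2 holds. The objective is $f=-4\varepsilon Y$, where $Y(x)=\frac1k\sum v_il_i(x)\in[-1,1]$.

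Success means $Y(\hat x)\ge3/4$, so $\mathbb EY(\hat x)\ge\frac23\cdot\frac34-\frac13=\frac16$. Even if every queried sample is disclosed in full, at most $qN$ signs are revealed in expectation. The other signs contribute zero to $\mathbb EY(\hat x)$. Hence $qN/k\ge1/6$.

**Part 3.** Take the problem of part 1 on the ball with $\rho=s/10$, which corresponds to accuracy $1/3200$. Multiply each sample by $\chi q^{-1/\alpha}/3$, where $\chi$ is an independent Bernoulli variable with mean $q=(9600\varepsilon)^p$.

When $\|\vartheta\|_*\le1$, the new problem belongs to the class. Its objective is $q^{1/p}/3$ times the old one, so an $\varepsilon$-solution solves the old problem to accuracy $1/3200$.

Disclose $\chi$ whenever a sample is drawn. Only samples with $\chi=1$ are informative, and the argument of part 1 gives $\mathbb EN'\gtrsim d$. With $n$ samples, $\mathbb EN'\le qkn$. ∎

## Appendix E. Smooth setting

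*Proof of Theorem 4.* For the lower bound, take the index $k$ attaining $\Gamma$ and put $\varepsilon=Lr_k^2/32$ in (3).

For the upper bound we may assume $\varepsilon<Lr_1^2/2$, since otherwise the origin is an $\varepsilon$-solution. In particular, $\Gamma\sqrt{L/\varepsilon}\ge1$.

**Step 1: coordinates.** Let $\mathcal H=\{H\succeq0:\langle u,Hu\rangle\le\|u\|_X^2\text{ for all }u\}$. This set is convex and compact, and it contains a positive definite matrix. Hence
$$w(AQ)+\max_{H\in\mathcal H}\operatorname{tr}(A^{-\top}HA^{-1})$$
attains its minimum over invertible matrices $A$. Change coordinates so that the minimizer is $I$. Put $t=\max_{\mathcal H}\operatorname{tr}H$ and $X=\nabla h_Q(\gamma)\in Q$.

By Danskin's theorem, the derivative at $I$ in a direction $E$ is
$$\max_{H\in\mathcal H,\ \operatorname{tr}H=t}\langle E,\ \mathbb E[\gamma X^\top]-2H\rangle .$$
It is nonnegative for every $E$. By separation, some $H\in\mathcal H$ with trace $t$ satisfies $\mathbb E[X\gamma^\top]=2H$. Taking traces gives $w(Q)=2t$.

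**Step 2: $t^{3/2}\lesssim\Gamma\log^{5/2}d$.** By (F6), $\mathbb E\|H\gamma\|_Q\lesssim\log d$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$. Some index $k$ has $k\lambda_k\ge t/(1+\log d)$.

Let $T$ be $H^{1/2}$ followed by the projection onto the top $k$ eigenvectors. It is a contraction from $\|\cdot\|_X$ to $\ell_2^k$. The Gaussian vector $TH\gamma$ has covariance at least $\lambda_k^3I$, so
$$\lambda_k^{3/2}\,w((TQ)^\circ)\le\mathbb E\|TH\gamma\|_{TQ}\lesssim\log d .$$

By (F5), $(TQ)^\circ$ has a section of dimension $j=\lceil k/2\rceil$ and radius $\lesssim w((TQ)^\circ)/\sqrt k$. For bounded $k$ any section will do, since the radius of a symmetric body is at most twice its Gaussian width. By polarity, the corresponding projection of $TQ$ contains a ball of radius $\gtrsim\sqrt k\lambda_k^{3/2}/\log d$. Therefore
$$\Gamma\ge jr_j\gtrsim\frac{(k\lambda_k)^{3/2}}{\log d}\gtrsim\frac{t^{3/2}}{\log^{5/2}d}.$$

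**Step 3: a trace inequality.** Let $F$ be convex with Lipschitz gradient and $\operatorname{tr}\nabla^2F\le B$ almost everywhere. For a vector $g$, put $\hat g=\langle g,\gamma\rangle\gamma$. We claim that, for $a\ge0$,
$$\mathbb EF(y-a\hat g)\le F(y)-a\langle\nabla F(y),g\rangle+2Ba^2|g|^2.\tag{12}$$

By mollification we may assume that $F$ is smooth. Write $\hat g=s^2g+s|g|\gamma^\perp$, where $s$ is standard normal and $\gamma^\perp$ is an independent standard Gaussian vector in $g^\perp$. By the heat equation, averaging over $\gamma^\perp$ increases $F$ by at most $Ba^2s^2|g|^2/2$. Since $\nabla F$ is $B$-Lipschitz,
$$F(y-as^2g)\le F(y)-as^2\langle\nabla F(y),g\rangle+Ba^2s^4|g|^2/2 .$$
Now $\mathbb Es^2=1$ and $\mathbb Es^4=3$ give (12).

**Step 4: the method.** Put $\mu=64t^2L$ and $\Phi(u)=\mathbb Eh_Q(u+\mu\gamma)\ge h_Q(u)$. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Phi(u)=\mu^{-1}\mathbb E\langle\nabla h_Q(u+\mu\gamma),\gamma\rangle\le\frac{w(Q)}\mu=\frac1{32tL}.$$
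Also $\nabla^2f/L\in\mathcal H$ almost everywhere, so $\operatorname{tr}\nabla^2f\le tL$.

Start from $y^0=u^0=0$. With $A_k=k(k+1)/2$ and fresh Gaussian vectors $\gamma^k$, iterate
$$z^k=\nabla\Phi(u^{k-1}),\qquad x^k=\frac{A_{k-1}y^{k-1}+kz^k}{A_k},\qquad\hat g^k=\langle\nabla f(x^k),\gamma^k\rangle\gamma^k,$$
$$y^k=x^k-\frac{\hat g^k}{4tL},\qquad u^k=u^{k-1}-k\hat g^k .$$
Write $g=\nabla f(x^k)$. Conditionally on the past, (12) gives
$$\mathbb Ef(y^k)\le f(x^k)-\frac{|g|^2}{8tL},\qquad\mathbb E\Phi(u^k)\le\Phi(u^{k-1})-k\langle g,z^k\rangle+\frac{k^2|g|^2}{16tL}.$$
Let $x^*\in Q$ be a minimizer. Convexity gives
$$A_kf(x^k)-A_{k-1}f(y^{k-1})-kf(x^*)\le k\langle g,z^k-x^*\rangle .$$
Since $A_k\ge k^2/2$, these inequalities show that
$$A_k\big(f(y^k)-f(x^*)\big)+\Phi(u^k)-\langle u^k,x^*\rangle$$
is a supermartingale. It starts at $\Phi(0)=128t^3L$, and $\Phi(u)\ge\langle u,x^*\rangle$ for all $u$. By Step 2,
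$$\mathbb Ef(y^n)-f(x^*)\le\frac{256\,t^3L}{n^2}\lesssim\frac{L\Gamma^2\log^5d}{n^2}.$$
Thus $n=O(\Gamma\log^{5/2}d\,\sqrt{L/\varepsilon})$ steps give error at most $\varepsilon/2$ with probability at least $0.9$.

Finally, replace $\langle\nabla f(x^k),\gamma^k\rangle$ by $(f(x^k+h\gamma^k)-f(x^k))/h$. The error is at most $Lh\|\gamma^k\|_X^2/2$. The maps $\nabla f$ and $\nabla\Phi$ are Lipschitz, and $\nabla f$ vanishes at a point of $Q$. So, for fixed $\gamma^1,\dots,\gamma^n$, the change in $f(y^n)$ tends to zero as $h\to0$, uniformly over $\mathcal F$. A single small $h$ therefore keeps this change below $\varepsilon/2$ with probability at least $0.9$ for every $f\in\mathcal F$. The resulting method uses $2n$ values and succeeds with probability at least $0.8$. ∎
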